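\documentclass[a4paper,USenglish,autoref]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{positioning,shapes.geometric}

\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wina}{\mathsf{Win}_a}
\newcommand{\cand}{\mathsf{Cand}}
\newcommand{\undo}{\circlearrowleft}
\newcommand{\up}{{\uparrow}}
\newcommand{\move}[1]{\overset{#1}{\rightarrowtail}}
\DeclareMathOperator{\Min}{Min}

\title{Galois Energy Games by Saturation}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Decidability Proof over Effective Well-Partial Orders}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation}
\keywords{Energy games, Galois connection, Well-partial order, Decidability}

\begin{document}

\maketitle

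\begin{abstract}
We give a short, self-contained proof of Lemke and Bisping's theorem that the known and unknown initial credit problems are decidable for Galois energy games with finitely many positions.
It consists of one saturation rule, one lemma, and three paragraphs, and it uses neither determinacy nor a fixed-point theorem.
As in the original proof, energies must form an effective, well-founded, bounded join-semilattice without infinite antichains.
The condition on antichains is missing from the original statement.
We show that without it the unknown initial credit problem stays decidable, whereas the known initial credit problem can be undecidable.
\end{abstract}

\section{Introduction}

An \emph{energy game} asks which resources a player needs to reach a goal against an opponent.
In the \emph{Galois energy games} of Lemke and Bisping~\cite{LB}, a move may change the resources in any monotonic way, provided that each demand after the move has a least sufficient supply before it.
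Here is a small one.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth, auto,
    place/.style={draw, minimum height=8mm, minimum width=19mm, fill=gray!5},
    defender/.style={place, ellipse, inner sep=1pt}]
  \node[place]    (K) at (0,0)      {$\mathsf{Kitchen}$};
  \node[defender] (O) at (3.4,0)    {$\mathsf{Order}$};
  \node[defender] (A) at (7.6,0.8)  {$\mathsf{Gift}$};
  \node[defender] (B) at (7.6,-0.8) {$\mathsf{Pancakes}$};
  \path[->]
    (K) edge[loop above] node {$(x,y)\mapsto(x-1,2y)$} (K)
    (K) edge (O)
    (O) edge node[pos=.7] {$-(0,4)$} (A)
    (O) edge node[swap,pos=.7] {$-(1,1)$} (B);
\end{tikzpicture}
\caption{The sourdough game. The baker moves at the rectangle, her guest at the ellipses.}
\label{fig:dough}
\end{figure}

\begin{example}\label{exm:dough}
The baker of \autoref{fig:dough} has $x$ bags of flour and $y$ portions of sourdough starter.
In the $\mathsf{Kitchen}$, she can spend a bag to double the starter.
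Eventually she must take her guest's $\mathsf{Order}$.
He asks either for four portions as a $\mathsf{Gift}$ or for $\mathsf{Pancakes}$, which take one bag and one portion.

To be ready for both, she needs $(1,4)$.
Going back through one feeding, $(2,2)$ also works, and through another, $(3,1)$.
The next step suggests $(4,1)$, which is no improvement, so she stops calculating.
\end{example}

\noindent
Lemke and Bisping prove that such games can be solved in general~\cite[Theorem~14]{LB},\footnote{Numbered references to~\cite{LB} follow the arXiv version of May 2025.} extending results on declining energy games~\cite{Bisping} and multi-weighted reachability games~\cite{BG}.
Their proof starts from the positional determinacy of parity games, derives two inductive descriptions of the winning energies, and applies Kleene's theorem to a Scott-continuous operator on Pareto fronts.
Lemke has formalized it, with determinacy as an assumption~\cite{AFP}.
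We know of no other proof of the theorem in this generality.

We justify the baker's calculation directly: keep writing down sufficient energies, and stop when no improvement comes up.
The ideas behind this are classical.
Saturating backwards while ignoring subsumed elements, with termination by a well-quasi-order, is the \emph{backward coverability algorithm}~\cite{AL,ACJT,FS}; see~\cite{Abdulla} for an introduction.
It has been extended to downward closed games~\cite{ABO}, to general fixed-point expressions~\cite{BS}, and to branching systems~\cite{LS}.
Our options (\autoref{def:candidate}) resemble the fork rules of alternating vector addition systems~\cite{CS}, and our completeness proof is the familiar observation that the complement of an attractor is a trap (see, e.g.,~\cite{Zielonka}).
Our contribution is to combine these ideas so that the theorem follows from the definitions, with none of the cited theory as a prerequisite.

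\subparagraph*{Contributions}
\begin{itemize}
\item After the definitions in \autoref{sec:games}, \autoref{sec:deciding} gives the \emph{short proof of decidability}, which also computes all minimal winning budgets. Like the original proof, it assumes finitely many positions and an effective, well-founded, bounded join-semilattice of energies without infinite antichains.
\item Under the same assumptions, \autoref{sec:instances} reuses the argument to verify the \emph{original algorithm} and to obtain \emph{energy-positional strategies}.
\item \autoref{sec:antichains} settles the \emph{case of infinite antichains}, which the wording of~\cite{LB} admits but its proof does not handle. The unknown initial credit problem remains decidable. The known initial credit problem does not.
\end{itemize}

\section{Energy Games}\label{sec:games}

We recall the model of~\cite{LB}, taking some care over the order on energies.

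\subsection{Energies}

Throughout, $(\E,\leq)$ is a \emph{bounded join-semilattice}: a partial order in which every finite set has a supremum.
In particular, $\sup\varnothing$ is the least energy.
We call $\E$ \emph{effective} if energies have finite representations on which $\leq$ and finite suprema are computable.
It is a \emph{well-partial order} if every infinite sequence $e_0,e_1,\ldots$ has indices $i<j$ with $e_i\leq e_j$.
This is the usual way of saying that $\E$ is well-founded and has no infinite antichain.\footnote{By Ramsey's theorem, a sequence without such indices has an infinite subsequence that is strictly decreasing or pairwise incomparable. Conversely, sequences of these two kinds have no such indices.}

\begin{remark}\label{rem:hypotheses}
The proof in~\cite{LB} relies on both properties.
Its algorithm compares energies and takes suprema.
Its termination argument needs finite antichains, which Section~2.2 of~\cite{LB} infers from well-foundedness.
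That inference is invalid, but the formalization assumes a well-quasi-order outright (\texttt{energy\_wqo} in~\cite{AFP}).
We follow the formalization, and return to the weaker, literal hypothesis in \autoref{sec:antichains}.
\end{remark}

\subsection{Games and Winning Budgets}

\begin{definition}[Energy game]
An \emph{energy game} $\G$ over $\E$ is a directed graph whose set of \emph{positions} $G$ is split into the attacker's part $G_a$ and the defender's part $G_d$.
Each edge $g\move{u}g'$ carries a partial function $u\colon\E\to\E$, its \emph{update}.
A \emph{deadlock} is a position without outgoing edges.

A \emph{configuration} is a pair $(g,e)\in G\times\E$.
From there, the edge $g\move{u}g'$ \emph{leads to} $(g',u(e))$ if $u(e)$ is defined, and \emph{fails} otherwise.
\end{definition}

\begin{definition}[Winning]
A \emph{play} is a walk in the graph that is infinite or ends in a deadlock.
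Given an initial energy, we apply the updates of its edges in turn.
The attacker wins the play if no edge fails and the play ends in a deadlock in $G_d$.
All other plays go to the defender.

A \emph{strategy} for a player selects the next edge for every finite walk that ends in one of that player's positions other than a deadlock.
It \emph{wins from} $(g,e)$ if, with initial energy $e$, the player wins all plays from $g$ that follow it.
The \emph{winning budget} $\wina(g)$ consists of those $e$ for which some attacker strategy wins from $(g,e)$.
\end{definition}

\noindent
From now on, writing $e'\leq u(e)$ includes the claim that $u(e)$ is defined.

\begin{definition}[Galois energy game]\label{def:galois}
An energy game is a \emph{Galois energy game} if each of its updates $u$ satisfies two conditions.
\begin{itemize}
\item It is \emph{monotonic}: if $u(e)$ is defined and $e\leq e'$, then $u(e)\leq u(e')$.
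\item For every $e'\in\E$, there is a least $e$ with $e'\leq u(e)$. This energy is written $u^\undo(e')$, and the function $u^\undo$ is computable.
\end{itemize}
\end{definition}

\begin{example}
\autoref{exm:dough} is a Galois energy game over $\N^2$, ordered component-wise, with the baker as attacker.
An update is undefined if it would make a component negative.
Subtracting a vector is undone by adding it, and feeding the starter has $u^\undo(x,y)=(x+1,\lceil y/2\rceil)$.
\end{example}

\section{Deciding Galois Energy Games}\label{sec:deciding}

The \emph{known initial credit problem} is to decide $e\in\wina(g)$, given $g$ and $e$.
The \emph{unknown initial credit problem} is to decide $\wina(g)\neq\varnothing$, given $g$.
We write $\Min M$ for the set of minimal elements of $M$.

\begin{theorem}[Decidability, Lemke and Bisping~\cite{LB}]\label{thm:main}
Let the bounded join-semilattice $\E$ be an effective well-partial order, and let $\G$ be a Galois energy game over $\E$ with finitely many positions.
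Then both initial credit problems are decidable, and the sets $\Min\wina(g)$ are finite and can be computed.
\end{theorem}

\noindent
One algorithm serves all such games.
Its input is the graph together with procedures for $\leq$, $\sup$, and the functions $u^\undo$.

\subsection{The Algorithm}

At her own positions, the attacker has to afford one edge.
At the defender's, she has to afford all of them.
The following notion lets us treat the two cases, and the deadlocks, at once.

\begin{definition}[Option, candidate, covering]\label{def:candidate}
An \emph{option} at $g\in G_a$ is a set consisting of one outgoing edge of $g$.
The only option at $g\in G_d$ is the set of all its outgoing edges.

Let $L$ be a set of configurations.
The set $\cand(L)$ of its \emph{candidates} consists of all pairs
\[
  \bigl(g,\ \sup\{u_1^\undo(e_1),\ldots,u_k^\undo(e_k)\}\bigr)
\]
where $\{g\move{u_1}g_1,\ldots,g\move{u_k}g_k\}$ is an option at $g$ and $(g_1,e_1),\ldots,(g_k,e_k)\in L$.
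We say that $L$ \emph{covers} $(g,e)$ if it contains some $(g,e')$ with $e'\leq e$.
\end{definition}

\noindent
Thus an attacker deadlock has no option.
A defender deadlock $g$ has the empty option, which makes $(g,\sup\varnothing)$ a candidate of every set and gets Algorithm~\ref{alg:saturate} started.

\begin{algorithm}[h]
\DontPrintSemicolon
$L:=\varnothing$\;
\While{some candidate of $L$ is not covered by $L$}{
  add one such candidate to $L$\;
}
\KwRet{$L$}\;
\caption{Saturation.}\label{alg:saturate}
\end{algorithm}

\autoref{tab:run} shows a run on the sourdough game.
After six steps, the only candidate outside $L$ is $(\mathsf{Kitchen},(4,1))$, and the sixth entry covers it.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
Entry & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
Position & $\mathsf{Gift}$ & $\mathsf{Pancakes}$ & $\mathsf{Order}$ & $\mathsf{Kitchen}$ & $\mathsf{Kitchen}$ & $\mathsf{Kitchen}$\\
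Energy & $(0,0)$ & $(0,0)$ & $(1,4)$ & $(1,4)$ & $(2,2)$ & $(3,1)$\\
From entries & none & none & 1, 2 & 3 & 4 & 5
\end{tabular}
\caption{A run of Algorithm~\ref{alg:saturate} on \autoref{exm:dough}.}\label{tab:run}
\end{table}

\subsection{Correctness}\label{subsec:correctness}

This subsection is the whole proof.

\begin{lemma}[One step]\label{lem:step}
In a Galois energy game, $\cand(L)$ covers $(g,e)$ if and only if there is an option at $g$ all of whose edges lead from $(g,e)$ to configurations covered by $L$.
\end{lemma}

\begin{proof}
For an option at $g$ and entries $(g_i,e_i)\in L$ as in \autoref{def:candidate},
\[
  \sup\nolimits_i u_i^\undo(e_i)\leq e
  \quad\Longleftrightarrow\quad
  \forall i.\ u_i^\undo(e_i)\leq e
  \quad\Longleftrightarrow\quad
  \forall i.\ e_i\leq u_i(e).
\]
In the second equivalence, ``$\Rightarrow$'' holds because $e_i\leq u_i(u_i^\undo(e_i))\leq u_i(e)$ by monotonicity, and ``$\Leftarrow$'' because $u_i^\undo(e_i)$ is the least such $e$.
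Now quantify existentially over the option and the entries.
\end{proof}

\begin{proof}[Proof of \autoref{thm:main}]
We show that Algorithm~\ref{alg:saturate} stops, and that its output $L$ covers exactly the configurations from which the attacker wins.
This suffices: $e\in\wina(g)$ is then a covering test, $\wina(g)\neq\varnothing$ means that $g$ occurs in $L$, and $\Min\wina(g)=\Min\{e\mid(g,e)\in L\}$.

\smallskip\noindent
\emph{Termination.}
A finite set has finitely many candidates, which can be computed and tested for being covered.
In an endless run, infinitely many added entries would share a position.
Since $\E$ is a well-partial order, one of them would cover a later one.
But covered entries are never added.

\smallskip\noindent
\emph{Soundness.}
At all times, the attacker wins from every configuration that $L$ covers.
This is vacuous for $L=\varnothing$.
When a candidate is added, \autoref{lem:step} gives each newly covered configuration an option whose edges all lead to previously covered ones.
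If the option is empty, the attacker has already won.
Otherwise she can ensure that the next edge belongs to it, and then follow a winning strategy for the configuration reached.

\smallskip\noindent
\emph{Completeness.}
The final $L$ covers its candidates, and hence everything they cover.
By \autoref{lem:step},
\begin{equation}\label{eq:trap}
\begin{gathered}
\text{at an uncovered configuration, every option contains an edge}\\
\text{that fails or leads to an uncovered configuration.}
\end{gathered}\tag{$*$}
\end{equation}
Suppose an attacker strategy $s$ wins from an uncovered configuration.
Plays from there that follow $s$ meet neither an attacker deadlock nor a failing edge.
So, at each step, the edges that $s$ permits form an option, and none of them fails.
By~\eqref{eq:trap}, we can keep choosing one that leads to an uncovered configuration.
The resulting play follows $s$ and is infinite, so the attacker loses it, a contradiction.
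\end{proof}

\subsection{Comparison with Earlier Proofs}

\autoref{tab:compare} lists the steps of the original proof and what has become of them.
That proof describes the winning budgets as a least fixed point and then shows that the algorithm converges to it.
We inspect only the finite set at which the algorithm stops.
There is no limit to take, and so no continuity to check.
Even the upward-closure of winning budgets comes out as a consequence.

\begin{table}[h]
\centering
\begin{tabular}{p{0.57\textwidth}|p{0.33\textwidth}}
Step in~\cite{LB} & Here\\ \hline
Determinacy, from infinite parity games (Lemma~7) & not used\\
Upward-closure of winning budgets (Lemma~9) & not used\\
Inductive description of winning budgets (Lemma~10) & only its easy half, in soundness\\
Characterizations of Galois connections (Lemma~12) & one line of \autoref{lem:step}\\
Directed-complete order on Pareto fronts & not used\\
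Scott-continuity and Kleene's theorem (Lemma~15) & not used\\
Auxiliary sets $S(g)$, with three inductions & one invariant and one play\\
Termination, from finiteness of the limit & definition of well-partial order
\end{tabular}
\caption{The two proofs side by side.}\label{tab:compare}
\end{table}

One could also adapt the usual round-by-round backward analysis~\cite{ABO,BG,FS}.
That route needs \autoref{lem:step} as well, to compute predecessors.
It then sets up a sequence of upward-closed sets, shows that the sequence increases and stabilizes, and identifies its limit with the winning region.
Adding one uncovered candidate at a time makes the sequence unnecessary, and options remove the separate predecessor computations for the two players.
\autoref{cor:rounds} shows the extra bookkeeping that rounds require.

\section{Other Instances of the Argument}\label{sec:instances}

Two further parts of~\cite{LB} can be recovered from the proof.
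In this section, $\G$ and $\E$ are as in \autoref{thm:main}.

\subsection{The Original Algorithm}

In our notation, the algorithm of~\cite{LB} computes $F_0:=\varnothing$ and $F_{k+1}:=\Min\cand(F_k)$, where minimal energies are taken at each position separately.
It returns $F_k$ as soon as $F_{k+1}=F_k$.

\begin{corollary}\label{cor:rounds}
Under the assumptions of \autoref{thm:main}, this iteration stops and returns $\{(g,e)\mid e\in\Min\wina(g)\}$.
\end{corollary}

\begin{proof}
Write $\up M$ for the set of configurations covered by $M$.
All sets $F_k$ and $\cand(F_k)$ are finite, so $\up F_{k+1}=\up\cand(F_k)$ and $F_k=\Min\up F_k$.
By \autoref{lem:step}, $\up\cand(F_k)$ depends monotonically on $\up F_k$.
As $\up F_0$ is empty, induction gives $\up F_0\subseteq\up F_1\subseteq\cdots$.

If $F_{k+1}\neq F_k$, the corresponding inclusion is strict, so $F_{k+1}$ has an entry covered by none of $F_0,\ldots,F_k$.
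Our termination argument applies to these entries, one per round.
The soundness argument shows inductively that the attacker wins from all of $\up F_k$.
The final $F_k$ covers its candidates, which is all that completeness uses.
Hence $\up F_k$ is the attacker's winning region, and $F_k$ is its set of minimal elements.
\end{proof}

\subsection{Energy-Positional Strategies}

A strategy is \emph{energy-positional} if its choices depend only on the current configuration.
For the games at hand, the determinacy lemma with which~\cite{LB} begins is now a corollary.

\begin{corollary}
Under the assumptions of \autoref{thm:main}, from each configuration one of the players has an energy-positional winning strategy.
\end{corollary}

\begin{proof}
Number the entries of the final $L$ in order of insertion.
The \emph{rank} of a covered configuration is the number of the first entry that covers it.
That entry is a candidate of the earlier ones, so \autoref{lem:step} provides an option whose edges all lead to smaller ranks.
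Fix one for each covered configuration, and let the attacker play accordingly.
From a covered configuration, the play then ends, without a failing edge, in a deadlock that has an option.
Such a deadlock is the defender's.

At each of his uncovered configurations, the defender fixes an edge given by~\eqref{eq:trap}.
At the attacker's uncovered configurations, \eqref{eq:trap} applies to every single edge.
So a play that starts uncovered stays uncovered until an edge fails, if one ever does.
Configurations at defender deadlocks are covered, so the defender wins.
\end{proof}

\section{How to Handle Infinite Antichains}\label{sec:antichains}

Read literally, Theorem~14 of~\cite{LB} allows well-founded energies with infinite antichains (\autoref{rem:hypotheses}).
On this reading, one half of it is true and the other is false.

\subsection{Still Decidable: Unknown Initial Credit}

For this problem, the energies can be ignored altogether; compare~\cite{CS} for the case of vector addition.

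\begin{proposition}\label{prop:unknown}
For Galois energy games with finitely many positions over any bounded join-semilattice, the unknown initial credit problem is decidable in time polynomial in $|G|$.
\end{proposition}

\begin{proof}
Let $\G^0$ be the game with the same graph and the same split of positions as $\G$, but with a single energy and identity updates.
\autoref{thm:main} applies to $\G^0$.
On this game, Algorithm~\ref{alg:saturate} repeatedly inserts a new position that has an option whose targets are all present.
This takes polynomial time.
We claim that $g$ is inserted exactly if $\wina(g)\neq\varnothing$ in $\G$.

A strategy that wins from $(g,e)$ in $\G$ also wins from $g$ in $\G^0$, so $g$ is inserted.
Conversely, replay the run in $\G$: for each inserted position, add a candidate at that position, formed with the same option.
Such a candidate exists because the functions $u^\undo$ are total and finite suprema exist.
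The soundness argument uses neither well-foundedness nor finite antichains, so the attacker wins from all these candidates.
\end{proof}

\subsection{No Longer Decidable: Known Initial Credit}

\begin{proposition}\label{prop:known}
There is a Galois energy game with three positions and computable updates, over an effective well-founded bounded join-semilattice, whose known initial credit problem is undecidable.
\end{proposition}

\begin{proof}
Let $\E:=\N\cup\{\bot,\top\}$, where $\bot$ is least, $\top$ is greatest, and distinct numbers are incomparable.
This lattice is effective, and its chains have at most three elements.

Let $f\colon\N\to\N$ be a computable partial injection with decidable domain and range.
It induces a total update $\hat f$ with
\[
\hat f(e)=
\begin{cases}
f(e) & \text{if $e$ is in the domain of $f$,}\\
\top & \text{if $e=\top$,}\\
\bot & \text{otherwise.}
\end{cases}
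\]
This update fixes $\bot$ and $\top$, so it is monotonic.
The least $e$ with $e'\leq\hat f(e)$ is $\bot$ if $e'=\bot$, it is $f^{-1}(e')$ if $e'$ lies in the range of $f$, and it is $\top$ otherwise.
Thus $\hat f$ satisfies \autoref{def:galois}.
So does the partial update $v$ that is the identity on $\{0,\top\}$ and undefined elsewhere, with $v^\undo(e')=\sup\{0,e'\}$.

Consider the decidable set
\[
D:=\{2^t(2n+1)\mid\text{Turing machine $n$ halts on empty input within $t$ steps}\}.
\]
Let $f_1(x):=2x$, let $f_2$ be the identity with domain $D$, and let $f_3(x+1):=x$.
The game has attacker positions $p$ and $q$, a defender deadlock $r$, and the edges
\[
p\move{\hat f_1}p,\qquad p\move{\hat f_2}q,\qquad q\move{\hat f_3}q,\qquad q\move{v}r.
\]
To win from $(p,2n+1)$, the attacker has to leave $p$ after some number $t$ of loops.
If $2^t(2n+1)\notin D$, she reaches $q$ with energy $\bot$.
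The loop there preserves $\bot$, and $v(\bot)$ is undefined, so she loses.
If $2^t(2n+1)\in D$, she reaches $q$ with a number, counts it down to $0$, and moves to $r$.
Hence $2n+1\in\wina(p)$ if and only if machine $n$ halts on empty input.
\end{proof}

\section{Conclusion}

Finite Galois energy games over effective, well-partially ordered, bounded join-semilattices are solved by adding uncovered candidates until none is left.
Suprema and Galois connections enter the proof through the one-step lemma, and the well-partial order enters only through termination.
For the known initial credit problem, that last assumption cannot be weakened to well-foundedness.

We have not treated the separate running-time bounds of~\cite{LB}, and our proof has not been machine-checked.
Since it works directly with history-dependent strategies, it offers a way to remove the determinacy assumption from the existing formalization~\cite{AFP}.

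\begin{thebibliography}{99}

\bibitem{Abdulla}
P.~A. Abdulla.
Well (and better) quasi-ordered transition systems.
\emph{Bulletin of Symbolic Logic}, 16(4):457--515, 2010.

\bibitem{ABO}
P.~A. Abdulla, A.~Bouajjani, and J.~d'Orso.
Monotonic and downward closed games.
\emph{Journal of Logic and Computation}, 18(1):153--169, 2008.

\bibitem{ACJT}
P.~A. Abdulla, K.~\v{C}er\={a}ns, B.~Jonsson, and Y.-K. Tsay.
Algorithmic analysis of programs with well quasi-ordered domains.
\emph{Information and Computation}, 160:109--127, 2000.

\bibitem{AL}
A.~Arnold and M.~Latteux.
R\'ecursivit\'e et c\^ones rationnels ferm\'es par intersection.
\emph{Calcolo}, 15(4):381--394, 1978.

\bibitem{BS}
N.~Bertrand and Ph.~Schnoebelen.
Computable fixpoints in well-structured symbolic model checking.
\emph{Formal Methods in System Design}, 43(2):233--267, 2013.

\bibitem{Bisping}
B.~Bisping.
Process equivalence problems as energy games.
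In \emph{Computer Aided Verification (CAV 2023)}. Springer, 2023.

\bibitem{BG}
T.~Brihaye and A.~Goeminne.
Multi-weighted reachability games.
In \emph{Reachability Problems (RP 2023)}. Springer, 2023.
Extended version: arXiv:2308.09625.

\bibitem{CS}
J.-B. Courtois and S.~Schmitz.
Alternating vector addition systems with states.
In \emph{Mathematical Foundations of Computer Science (MFCS 2014)}. Springer, 2014.

\bibitem{FS}
A.~Finkel and Ph.~Schnoebelen.
Well-structured transition systems everywhere!
\emph{Theoretical Computer Science}, 256:63--92, 2001.

\bibitem{LS}
R.~Lazi\'c and S.~Schmitz.
The ideal view on Rackoff's coverability technique.
\emph{Information and Computation}, 277:104582, 2021.

\bibitem{AFP}
C.~Lemke.
Galois energy games.
\emph{Archive of Formal Proofs}, May 2025.
\url{https://isa-afp.org/entries/Galois_Energy_Games.html}.

\bibitem{LB}
C.~Lemke and B.~Bisping.
Galois energy games: To solve all kinds of quantitative reachability problems.
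In \emph{CONCUR 2025}, volume 348 of \emph{LIPIcs}, pages 29:1--29:19, 2025.
arXiv:2505.14691.

\bibitem{Zielonka}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
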